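\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\def\la{\lambda}
\def\La{\Lambda}
\def\ve{\varepsilon}
\def\vk{\varkappa}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathop{\rm ind}\nolimits}
\newcommand{\tb}{\mathop{\rm tb}\nolimits}
\newcommand{\lk}{\mathop{\rm lk}\nolimits}

\begin{document}

\title{Which closed paths can a unicycle robot follow from every initial condition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a locally Lipschitz time-invariant controller can turn the motion of a unicycle along a closed planar path into a globally asymptotically stable periodic orbit. The path is smooth, has finitely many self-intersections and never passes a point twice in the same direction. If both the speed and the turn rate are controlled and reversing is allowed, a static controller exists if and only if the lift of the path to the space of positions and headings is unknotted and Arnold's invariant $J^+$ of the path vanishes. Otherwise, every static controller that stabilizes the orbit fails for some heading at every position. At constant forward speed, with no prescribed bound on the turn rate, every simple path admits a smooth static controller, and every path of rotation index $\pm1$ admits a smooth controller with one real state. For other indices no controller with state in $\R^n$ exists. We also construct a path that can be followed globally without memory, but only if the robot reverses at some states.
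\end{abstract}

\section{Introduction}

Patrolling, loitering and inspection tasks require a mobile robot to approach a closed curve and then circulate along it. Ideally, a single continuous feedback law should achieve this from any initial position and heading. The main design methods come close to this goal in different ways.

Projection-based algorithms~\cite{Samson} regulate the offset from the path and the heading error. They apply to general smooth curves, but only in a vicinity of the path.

The \emph{guiding vector field} (GVF) method assigns a desired heading to each position. Kapitanyuk, Proskurnikov and Cao~\cite{KPC} developed it for a constant-speed unicycle and a general implicitly defined path. They proved that the robot converges to the path or to the critical set of the field, and conjectured that under a Hessian condition the second outcome has measure zero. Critical points cannot be avoided, since a closed integral curve of a planar field encloses a zero; see~\cite{YaoTop} for the general theory. The field can be freed of zeros by adding a virtual coordinate, along which the path becomes unbounded~\cite{YaoSF}.

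Passivity-based design uses the position and the heading jointly. In this way El-Hawwary and Maggiore obtained smooth global static controllers for circles~\cite{EM08} and for strictly convex curves~\cite{EM11}. The planar obstruction is therefore not an obstruction for the robot, whose state space is $\R^2\times S^1$. This raises the question of which singularities are caused by the GVF method and which are forced by the path.

In this paper we answer this question for smooth closed paths with finitely many self-intersections and no direct self-tangencies, and for locally Lipschitz time-invariant controllers. When the robot may vary its speed and reverse, the least number of real controller states needed for global path following is $0$ or $1$, or else no finite number suffices. We determine which paths belong to each class (Corollary~\ref{cor:order}). The central step is Theorem~\ref{thm:static}. It shows that the no-slip constraint creates an obstruction of its own, which is measured by Arnold's invariant $J^+$ and persists when all topological conditions on the domain of attraction are met. For the constant-speed robot of~\cite{KPC}, with unrestricted turn rate, we show that simple paths need no memory, and that one state suffices whenever any finite number does (Theorem~\ref{thm:speed}). Theorem~\ref{thm:reverse} shows that reversing cannot be excluded from Theorem~\ref{thm:static}.

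Section~\ref{sec:setup} states the problem, and Section~\ref{sec:contact} examines the geometry of the no-slip constraint. Static controllers are treated in Section~\ref{sec:static} and forward motion in Section~\ref{sec:speed}. Examples and a comparison with earlier work follow in Sections~\ref{sec:examples} and~\ref{sec:discuss}.

\section{Problem Setup}\label{sec:setup}

\subsection{The robot's model}

The state of the robot is $q=(\bar r,\alpha)\in M=\R^2\times S^1$, where $\bar r=(x,y)$ is the position and $\alpha$ is the heading. It obeys
\begin{equation}\label{eq:robot}
\dot{\bar r}=u\,\bar m,\quad \dot\alpha=\omega,\qquad \bar m=(\cos\alpha,\sin\alpha)^\top .
\end{equation}
Equivalently, $\dot q=uF+\omega A$ with $F=\cos\alpha\,\partial_x+\sin\alpha\,\partial_y$ and $A=\partial_\alpha$. Time is scaled so that the cruising speed is $1$; the model of~\cite{KPC} is the case $u\equiv1$.

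The admissible velocities form the plane field $\xi=\ker\la$, where $\la=\sin\alpha\,dx-\cos\alpha\,dy$. We use the global coordinates $(\alpha,p,h)$ given by
\[
p=x\cos\alpha+y\sin\alpha,\qquad h=x\sin\alpha-y\cos\alpha .
\]
In these coordinates $|\bar r|^2=p^2+h^2$ and
\begin{equation}\label{eq:hodo}
\la=dh-p\,d\alpha,\quad F=\partial_p,\quad A=\partial_\alpha-h\partial_p+p\partial_h .
\end{equation}
Let $\La_R=\{p=0,\,h=R\}$, oriented by $\alpha$. The curve $\La_0$ consists of all headings at the origin. For $R>0$ the curve $\La_R$ represents counterclockwise motion along the circle $|\bar r|=R$.

\subsection{The desired path}

The path is a smooth ($C^\infty$) map $\gamma:\R/\Z\to\R^2$ with $\gamma'\ne0$. Its \emph{lift} is the closed curve $\Gamma=(\gamma,\arg\gamma')$ in $M$. A \emph{direct self-tangency} is a point passed twice with the same heading.

\begin{assum}\label{ass:path}
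Only finitely many parameter values correspond to self-intersections of $\gamma$, and $\gamma$ has no direct self-tangencies.
\end{assum}

This assumption is adopted throughout. Its second part says that $\Gamma$ is embedded, as any periodic orbit in $M$ must be. Three characteristics of the path will matter.

The \emph{rotation index} $\ind\gamma$ is the number of turns made by $\gamma'$.

The lift is \emph{unknotted} if it is smoothly isotopic in $M$ to $\La_0$, with either orientation. This forces $\ind\gamma=\pm1$.

\emph{Arnold's invariant} $J^+(\gamma)$ is an integer that vanishes for circles~\cite{Arnold}. In a generic regular homotopy it changes only at direct self-tangencies, where it increases by $2$ when two double points are created.

A reflection of the plane changes the sign of the index and preserves all other properties considered below. Paths of index $\pm1$ may thus be assumed to have index $1$.

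\subsection{Admissible controllers}

A controller of \emph{order} $n$ is given by locally Lipschitz functions
\[
u=u(q,z),\quad\omega=\omega(q,z),\quad\dot z=g(q,z),\qquad z\in\R^n .
\]
It is \emph{static} if $n=0$.

\begin{defn}\label{def:follow}
A controller \emph{follows} $\gamma$ if the closed-loop system has an asymptotically stable periodic orbit on which $u>0$ and $q$ runs once around $\Gamma$. It follows $\gamma$ \emph{globally} if the domain of attraction of this orbit is $M\times\R^n$.
\end{defn}

\section{The No-Slip Constraint and Its Properties}\label{sec:contact}

\subsection{Preliminaries}

By~\eqref{eq:hodo}, $(M,\xi)$ is the space of $1$-jets of functions on the circle with its standard contact structure. An embedded closed curve tangent to $\xi$, such as $\Gamma$ or $\La_R$, is a \emph{Legendrian knot}. A deformation through such curves is a \emph{Legendrian isotopy}. The \emph{push-off} of a Legendrian knot is its small shift transverse to $\xi$; the push-off of $\La_0$ is $\La_\ve$. We use four known facts.

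\begin{itemize}
\item[(F1)] Every Legendrian knot has a \emph{standard neighborhood}, which is mapped onto $\{p^2+h^2<\ve^2\}$ by a diffeomorphism preserving $\xi$ and taking the knot to $\La_0$. Every Legendrian isotopy extends to a compactly supported isotopy of $M$ preserving $\xi$ \cite[Secs.~2.5, 2.6]{Geiges}.
\item[(F2)] $(M,\xi)$ embeds in the standard contact sphere $S^3$. We compute linking numbers in $S^3$, and denote by $\tb(K)$ the linking number of $K$ with its push-off. The curve $\La_0$ is a trivial knot in $S^3$, and $\tb(\La_0)=-1$ \cite{DG}.
\item[(F3)] If an oriented Legendrian link $L\subset S^3$ has a Seifert surface $\Sigma$, then $\tb(L)\le-\chi(\Sigma)$ \cite{Bennequin}. For two components, $\tb(K_1\cup K_2)=\tb(K_1)+\tb(K_2)+2\lk(K_1,K_2)$.
\item[(F4)] A Legendrian knot that is smoothly isotopic to $\La_0$ in $M$ and has $\tb=-1$ is Legendrian isotopic to $\La_0$ in $M$. This is a special case of~\cite[Thm.~3.3]{DG}.
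\end{itemize}

The first lemma is Arnold's interpretation of $J^+$~\cite{Arnold}.

\begin{lem}\label{lem:J}
If $\ind\gamma=\pm1$, then $|\tb(\Gamma)+1|=|J^+(\gamma)|$.
\end{lem}
\begin{IEEEproof}
By the Whitney--Graustein theorem, a generic regular homotopy joins $\gamma$ to a circle, for which $\tb+1=J^+=0$. The lifts form a Legendrian isotopy, except that two strands pass through each other at each direct self-tangency. There the two branches are graphs $y_1(x)$ and $y_2(x)$. When two double points are created, the vector $(y_1-y_2,\,y_1'-y_2')$ gains one clockwise turn. Hence $\tb$ jumps by $\pm2$, with the same sign at all such events.
\end{IEEEproof}

\subsection{Legendrian curves on tori}

The next lemma is a known consequence of tightness (cf.~\cite{DG}). We derive it directly from (F3).

\begin{lem}\label{lem:torus}
Let $T\subset M\setminus\La_0$ be an embedded torus such that $H_1(T)\to H_1(M\setminus\La_0)$ is injective. Then $T$ bounds a solid torus with core $\La_0$. Let $K\subset T$ be a Legendrian knot, non-contractible in $T$, along which $\xi$ is transverse to $T$. Then $K$ is homologous to $\pm\La_1$ in $M\setminus\La_0$, is smoothly isotopic to $\La_0$, and has $\tb(K)=-1$.
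\end{lem}
\begin{IEEEproof}
One has $M\setminus\La_0\cong T^2\times\R$, and every incompressible torus in this space is isotopic to $T^2\times\{0\}$~\cite{Waldhausen}. This gives the first claim. Orient $K$ so that its class is $a[\La_1]+b\mu$ with $a\ge0$, where $\mu$ is the meridian. The integers $a,b$ are coprime. By transversality, $\xi$ and $T$ define the same framing of $K$. If $a=0$, then $K$ bounds a meridian disc and $\tb(K)=0$, contradicting (F3).

Let $a=1$ and $n=\lk(K,\La_0)$. The link $K\cup(-\La_0)$ bounds an annulus in the solid torus, so $K$ is isotopic to $\La_0$. Pushing $K$ along the annulus shows that $\tb(K)=n$. Applying (F3) to the trivial knot $K$ and to this link gives
\[
n\le-1,\qquad n-1-2n\le0 .
\]
Thus $n=-1=\lk(\La_1,\La_0)$, which means that $b=0$.

If $a>1$, pass to the $a$-fold covering in $\alpha$. The map $(\alpha,p,h)\mapsto(\alpha/a,ap,h)$ identifies it with $(M,\xi)$. A lift of $K$ lies on the lifted torus and has class $[\La_1]+b\mu$. The previous case gives $b=0$, contradicting coprimality.
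\end{IEEEproof}

\section{Path Following Without Memory}\label{sec:static}

\subsection{The circular path}

Our constructions start from a version of the passivity-based law of~\cite{EM08}.

\begin{lem}\label{lem:circle}
The controller $u=1$, $\omega=\omega_\circ=1+2p$ follows the counterclockwise unit circle globally. The orbit $\La_1$ is locally exponentially stable.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:hodo}, $\dot h=p\omega_\circ$ and $\dot p=1-h\omega_\circ$. The derivative of $(h-1)^2+p^2$ equals $-4p^2$, and $p\equiv0$ implies $h\equiv1$, so LaSalle's principle applies. The linearization at $(h,p)=(1,0)$ has characteristic polynomial $(s+1)^2$.
\end{IEEEproof}

\subsection{Level sets of a Lyapunov function}

Let a static controller follow $\gamma$, with closed-loop field $X$ and domain of attraction $\mathcal B$. The set $\mathcal B$ is open and connected, and $X$ has no zeros in it. The converse Lyapunov theorem~\cite{Wilson69,TeelPraly} provides a smooth proper function $V:\mathcal B\to[0,\infty)$ that vanishes exactly on $\Gamma$ and satisfies $XV<0$ elsewhere. For $c>0$ put $N_c=\{V\le c\}$ and $T_c=\{V=c\}$. The smooth field
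\begin{equation}\label{eq:Y}
Y=(AV)F-(FV)A
\end{equation}
is tangent both to $\xi$ and to $T_c$. Since $X\in\xi$ and $XV\ne0$, on $\mathcal B\setminus\Gamma$ the planes $\xi$ are transverse to $T_c$, and $X,Y$ form a basis of $\xi$. The closed orbits of $Y$ will carry information from a small vicinity of $\Gamma$ to the whole of $\mathcal B$.

\begin{lem}\label{lem:levels}
For every $c>0$ the set $N_c$ is a solid torus with core $\Gamma$. Every closed orbit of $Y$ on $T_c$ is homologous in $N_c\setminus\Gamma$ to plus or minus the push-off of $\Gamma$, and both signs occur.
\end{lem}
\begin{IEEEproof}
The function $V$ is a proper submersion of $\mathcal B\setminus\Gamma$ onto $(0,\infty)$. Hence
\begin{equation}\label{eq:product}
\mathcal B\setminus\Gamma\cong T_1\times(0,\infty).
\end{equation}
Each $T_c$ is therefore a closed connected orientable surface. It carries the nonvanishing field $Y$, so it is a torus. Let $U\subset\mathcal B$ be a standard neighborhood of $\Gamma$. For small $c$ one has $N_c\subset U$. The isomorphism $H_1(T_c)\to H_1(\mathcal B\setminus\Gamma)$ then factors through $H_1(U\setminus\Gamma)$, so Lemma~\ref{lem:torus} applies in the chart $U$. Thus $N_c$ is a solid torus with core $\Gamma$ for small $c$, and by~\eqref{eq:product} for all $c$.

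Identify all $T_c$ with $\R^2/\Z^2$ by~\eqref{eq:product}. The number of turns of $Y$ along a loop defines a homomorphism $\rho:H_1(T_c)\to\Z$. By continuity it does not depend on $c$.

We claim that $\rho\ne0$. Let $X'$ be $X$ rotated by a right angle in $\xi$. The triple $(X,X',\partial_h)$ is a frame on the whole of $N_c$. On $T_c$ deform $X'$ to $\pm Y$, then $\partial_h$ to a tangent field of $T_c$, and then $X$ to the inward normal. If $\rho=0$, the resulting frame is homotopic, up to signs, to the frame formed by the normal, the longitude and the meridian. Along a meridian this last frame makes one full turn relative to the product frame of $D^2\times S^1$. Such a loop is non-contractible in $SO(3)$, so the frame cannot extend over a meridian disc. This is a contradiction.

By Kneser's theorem~\cite{Kneser,HH}, a nonsingular flow on a torus either is a suspension, in which case $\rho=0$, or has a Reeb annulus, bounded by two closed orbits of opposite directions. So every $T_c$ contains two such orbits. Any closed orbit $K$ is non-contractible, since $Y\neq0$. It is therefore isotopic to a straight closed curve, and $\rho([K])=0$. Hence $[K]$ is one of the two generators of $\ker\rho$, which do not depend on $c$. For small $c$, Lemma~\ref{lem:torus} identifies them with plus and minus the push-off of $\Gamma$.
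\end{IEEEproof}

\subsection{A criterion for global path following}

We can now prove the main result.

\begin{thm}\label{thm:static}
Under Assumption~\ref{ass:path}, with $u$ allowed to take either sign, the following statements are equivalent:
\begin{enumerate}
\item some static controller follows $\gamma$, and its domain of attraction contains all headings at one position;
\item $\Gamma$ is unknotted and $J^+(\gamma)=0$;
\item $\Gamma$ is Legendrian isotopic to the lift of a circle;
\item a smooth static controller follows $\gamma$ globally, with $u=1$ near $\Gamma$ and with $\Gamma$ locally exponentially stable.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
$1)\Rightarrow2)$. Take the given position as the origin, so that $\La_0\subset\mathcal B$. Choose $c$ with $\La_0$ in the interior of $N_c$. By Lemma~\ref{lem:levels}, $[\La_0]=k[\Gamma]$ in $H_1(N_c)$ for some integer $k$. Counting the turns of $\alpha$ gives $k\ind\gamma=1$, so we may assume $k=\ind\gamma=1$.

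A meridian disc of $N_c$ then has intersection number $\pm1$ with $\La_0$, and $\alpha$ makes one turn along a longitude of $N_c$. Hence $H_1(T_c)\to H_1(M\setminus\La_0)$ is injective. Let $K\subset T_c$ be a closed orbit of $Y$, oriented like $\Gamma$. By Lemma~\ref{lem:levels} it is a longitude of $N_c$, so it is isotopic to $\Gamma$. By Lemma~\ref{lem:torus} it is also isotopic to $\La_0$. Thus $\Gamma$ is unknotted. Furthermore,
\[
\tb(\Gamma)=\lk(\Gamma,K)=\lk(\La_0,K)=-1 .
\]
The first equality is Lemma~\ref{lem:levels} and the last is Lemma~\ref{lem:torus}. The middle one holds because $\Gamma$ and $\La_0$ are homologous in the interior of $N_c$, which misses $K$. Lemma~\ref{lem:J} gives $J^+(\gamma)=0$.

$2)\Rightarrow3)$ follows from Lemma~\ref{lem:J} and (F4), since the curves $\La_R$ join $\La_0$ to $\La_1$.

$3)\Rightarrow4)$. Let $\ind\gamma=1$. By (F1), a diffeomorphism preserving $\xi$ takes the oriented curve $\La_1$ to $\Gamma$. The image of the field $F+\omega_\circ A$ is tangent to $\xi$. It thus has the form $uF+\omega A$ with smooth $u,\omega$, and $u>0$ on $\Gamma$. Multiply it by a smooth positive function equal to $1/u$ near $\Gamma$ and to $1$ outside a compact set. The stability properties follow from Lemma~\ref{lem:circle}.

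$4)\Rightarrow1)$ is obvious.
\end{IEEEproof}

In particular, if condition 2) fails, then for every static controller following $\gamma$ and \emph{every} position in the plane there is a heading from which the robot does not converge to $\Gamma$.

\section{Path Following With Forward Motion}\label{sec:speed}

We now design controllers for the constant-speed robot. When the path is not simple, the controller state $z$ selects an auxiliary curve $C_z$. The robot follows $C_z$, and $z$ varies so that $C_z$ coincides with $\gamma$ near the robot's current position.

\subsection{A family of auxiliary paths}

\begin{lem}\label{lem:family}
Let $\ind\gamma=1$. There are a smooth family $C_z$, $z\in\R$, of regular closed curves without direct self-tangencies, a smooth function $\zeta:\R/\Z\to(0,1)$ and a number $\delta>0$ such that
\begin{equation}\label{eq:band}
C_z(\theta)=\gamma(\theta)\quad\text{whenever }|z-\zeta(\theta)|\le2\delta .
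\end{equation}
The family is constant for $z\ge1$, and it equals the counterclockwise unit circle for $z\le-1$.
\end{lem}
\begin{IEEEproof}
Shift the parameter and choose a small $a>0$ so that $\gamma([-3a,3a])$ contains no self-intersection points. Complete this arc to a simple counterclockwise curve $D$. Let $I=\gamma([-a,a])$, $\Omega=\R^2\setminus I$ and $\Delta=[2a,1-2a]$.

We first find curves $D_z$ without direct self-tangencies, equal to $D$ unless both $z$ and $\theta$ are near $1/2$, such that the paths
\begin{equation}\label{eq:jets}
z\mapsto(D_z(z),D_z'(z)),\quad z\mapsto(\gamma(z),\gamma'(z)),\quad z\in\Delta,
\end{equation}
are homotopic with fixed ends in $\Omega\times(\R^2\setminus\{0\})$. Here primes denote derivatives in $\theta$. The fundamental group of this space is $\Z^2$; it counts the turns around $I$ and the turns of the tangent vector. For $D_z=D$ the latter counts agree, since $\ind D=\ind\gamma$.

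To adjust the former, choose global coordinates on the plane in which $D$ is a stadium, $I$ lies inside its lower straight side, and a short parameter interval around $1/2$ forms its upper straight side. Replace the upper side by a parametrized graph over the same segment, depending on $z$ and unchanged near its ends. The graph is run westward and the lower side eastward, so they may cross but are never directly tangent. While $z$ passes a small vicinity of $1/2$, the point $D_z(z)$ can be led along any curve in the open vertical strip over the segment. Let it make the required number of turns around $I$. The vector $D_z'(z)$ keeps a westward component and gains no turns. This gives the homotopy.

The paths~\eqref{eq:jets} agree near the ends of $\Delta$, and we take the homotopy to be smooth and stationary there. Interpolating the Taylor remainders linearly extends it to a homotopy between the arcs $D_z(\theta)$ and $\gamma(\theta)$, $|\theta-z|\le\ve$. For small $\ve$ all these arcs are embedded in $\Omega$. The isotopy extension theorem, with parameter $z$, gives a smooth family of diffeomorphisms $\Phi_z$ with compact support in $\Omega$ such that $\Phi_z(D_z(\theta))=\gamma(\theta)$ for $|\theta-z|\le\ve$. They are the identity near the ends of $\Delta$, and we put $\Phi_z={\rm id}$ for $z\notin\Delta$.

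Let $C_z=\Phi_z\circ D_z$ for $z\ge0$. For $-1\le z\le0$, join the unit circle to $D$ through simple curves. The equality $C_z(\theta)=\gamma(\theta)$ holds for $|\theta|\le a$, $z\ge0$, and also near the diagonal $\theta=z\in(0,1)$. Hence any smooth $\zeta$ with values in $(0,1)$ and $\zeta(\theta)=\theta$ on $[a/2,1-a/2]$ satisfies~\eqref{eq:band} for small $\delta$.
\end{IEEEproof}

\subsection{Controller design}

\begin{thm}\label{thm:speed}
Let Assumption~\ref{ass:path} hold.
\begin{enumerate}
\item If $\gamma$ is simple, a smooth static controller with $u\equiv1$ follows it globally.
\item If $\ind\gamma=\pm1$, a smooth controller of order one with $u\equiv1$ follows it globally.
\item If $\ind\gamma\ne\pm1$, no controller of any order follows it globally, even with variable speed.
\end{enumerate}
In cases 1) and 2) the orbit is locally exponentially stable.
\end{thm}
\begin{IEEEproof}
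1) Let $\gamma$ be counterclockwise. By the smooth Schoenflies theorem, an orientation-preserving diffeomorphism $\Phi$ of the plane maps it to the unit circle. Put $\bar v=\Phi'(\bar r)\bar m$. The map $(\bar r,\alpha)\mapsto(\Phi(\bar r),\arg\bar v)$ is a diffeomorphism of $M$. If $u=1$, the curvature $\tilde\omega$ of the curve $\Phi(\bar r(t))$ satisfies
\begin{equation}\label{eq:curv}
\tilde\omega|\bar v|^3=\det[\bar v,\Phi''(\bar m,\bar m)]+\omega\det\Phi' .
\end{equation}
Therefore the controller
\begin{equation}\label{eq:jordan}
\boxed{\omega=\frac{|\bar v|^3+2|\bar v|^2\,\Phi^\top\bar v-\det[\bar v,\Phi''(\bar m,\bar m)]}{\det\Phi'}}
\end{equation}
makes the transformed closed-loop field equal to $|\bar v|(F+\omega_\circ A)$. The forward orbits in Lemma~\ref{lem:circle} are bounded, so the positive factor $|\bar v|$ does not affect convergence or stability.

2) Let $\ind\gamma=1$, and take the family of Lemma~\ref{lem:family}. Let $\bar\nu_z$, $\alpha_z$ and $\vk$ be the left unit normal, the heading and the curvature of $C_z$. The lifts of the curves $C_z$ are embedded and form a compact family. Hence the formulas
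\[
\bar r=C_z(\theta)+d\,\bar\nu_z(\theta),\qquad\alpha=\alpha_z(\theta)+\eta
\]
define coordinates $(\theta,d,\eta,z)$ on a tube in $M\times\R$ whose width does not depend on $z$. Put $e=z-\zeta(\theta)$. In the tube,
\begin{gather*}
\dot\theta=\Theta+b_0\dot z,\qquad\Theta=\frac{\cos\eta}{|C_z'|(1-\vk d)},\\
\dot d=\sin\eta+b_1\dot z,\qquad
\dot\eta=\omega-\frac{\vk\cos\eta}{1-\vk d}+b_2\dot z .
\end{gather*}
The functions $b_i$ are bounded. By~\eqref{eq:band}, they vanish for $|e|\le2\delta$.

Let $\omega_1$ be a smooth function on $M\times\R$ that equals
$\vk\cos\eta/(1-\vk d)-d-2\eta$
in a narrower tube of constant width. Below, $\chi_0,\chi_1,\chi_2$ are smooth cutoff functions with values in $[0,1]$. Put
\begin{equation}\label{eq:omega}
\boxed{\omega=\chi_0(z)\,\omega_\circ+(1-\chi_0(z))\,\omega_1,}
\end{equation}
where $\chi_0=1$ for $z\le-2$ and $\chi_0=0$ for $z\ge-1$. For $z\le-1$ one has $\vk=1$ and $p=-(1-d)\sin\eta$, so $\omega_\circ-\omega_1=O(d^2+\eta^2)$. Thus for every frozen $z$ the linearized error equations are $\dot d=\eta$, $\dot\eta=-d-2\eta$. Along them, the form $W=3d^2+2d\eta+\eta^2$ has derivative $-2(d^2+\eta^2)\le-W/2$. Consequently, there are $w,L>0$ such that on the tube $\mathcal N=\{W\le3w\}$
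\begin{equation}\label{eq:W}
\dot W\le\begin{cases}-W/4,&|e|\le2\delta,\\ -W/4+L|\dot z|,&|e|>2\delta.\end{cases}
\end{equation}

Choose $0<\ve\le w/(16L)$ and $k>\delta^{-1}\sup_{\mathcal N}|\zeta'\Theta|$. Let $\chi_1=1$ for $W\le w$, and $\chi_1=0$ for $W\ge2w$ and outside $\mathcal N$. Let $\chi_2=1$ for $|e|\le\delta$ and $\chi_2=0$ for $|e|\ge2\delta$. The controller state obeys
\begin{equation}\label{eq:z}
\boxed{\begin{aligned}
\dot z&=\chi_1g_1-(1-\chi_1)\,\ve\tanh(z+3),\\
g_1&=\chi_2\cdot(\zeta'(\theta)\Theta-ke)-\ve\tanh e .
\end{aligned}}
\end{equation}
All solutions exist for $t\ge0$, since $\dot{\bar r}$ and $\dot z$ are bounded.

Every solution enters $\mathcal N$. Otherwise $z\to-3$, so eventually $\omega=\omega_\circ$, and Lemma~\ref{lem:circle} brings the solution into $\mathcal N$.

For $|e|>2\delta$ one has $|\dot z|\le\ve$. By~\eqref{eq:W}, $\dot W\le-w/16$ when $w/2\le W\le3w$. So from some time on $W\le w$ and $\dot z=g_1$.

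While $e>\delta$, one then has $z>0$ and $\dot z\le-\ve\tanh\delta$. While $e<-\delta$, one has $z<1$ and $\dot z\ge\ve\tanh\delta$. Neither regime can last forever, so the solution reaches the set $\{W\le w,\,|e|\le\delta\}$. On this set
\[
\dot e=-ke-\ve\tanh e,\qquad\dot W\le-W/4 .
\]
It is therefore forward invariant, and $W,e\to0$ exponentially. Finally, $\{W=e=0\}$ is a periodic orbit on which $\bar r=C_{\zeta(\theta)}(\theta)=\gamma(\theta)$.

3) This is the classical homotopy obstruction (cf.~\cite{Wilson67}). Attraction is uniform on compact sets, so the flow carries the loop $\La_0\times\{0\}$ into a tubular neighborhood of the orbit. The loop is thus homotopic to an integer multiple of the orbit. Counting the turns of $\alpha$ shows that $\ind\gamma$ divides $1$.
\end{IEEEproof}

\begin{cor}\label{cor:order}
Under Assumption~\ref{ass:path}, a controller following $\gamma$ globally exists if and only if $\ind\gamma=\pm1$. If $u$ may vary and take either sign, its least order is $0$ when $\Gamma$ is unknotted and $J^+(\gamma)=0$, and is $1$ otherwise.
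\end{cor}

\subsection{A path that requires memory or reversing}

It is natural to ask whether the controller in Theorem~\ref{thm:static} can always be chosen with $u\ge0$. We show that it cannot, using two more lemmas.

Let a Legendrian isotopy join $\La_0$ to a knot $K$. Denote by $\beta_K:K\to\R$ the angle $\arg(\dot\alpha+i\dot p)$ of the tangent vector, continued along the isotopy from the value $0$ on $\La_0$. The first lemma collects standard properties of Viterbo's minimax values.

\begin{lem}\label{lem:minimax}
To each knot $K$ Legendrian isotopic to $\La_0$ one can assign a number $\ell(K)$ with the following properties.
\begin{enumerate}
\item Along a Legendrian isotopy $K_s$, the function $\ell(K_s)$ is continuous. It is non-decreasing if $\la(\partial_sK_s)\ge0$ everywhere, and strictly increasing if $\la(\partial_sK_s)>0$ everywhere.
\item $K$ has a point where $p=0$, $h=\ell(K)$ and $\beta_K\le0$. It also has a point where $\beta_K=0$.
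\end{enumerate}
\end{lem}
\begin{IEEEproof}
By Chekanov's theorem~\cite{Chekanov}, an isotopy starting at $\La_0$ is covered by a family of generating functions $S(\alpha,\tau)$, $\tau\in\R^N$, that are quadratic at infinity. The family starts with a nondegenerate quadratic form in $\tau$, of some index $j$. Each knot is parametrized by $(\alpha,p,h)=(\alpha,\partial_\alpha S,S)$ on the regular level set $\partial_\tau S=0$. Let $\ell(K)$ be the minimax value of $S$ in homological degree $j+1$~\cite{Viterbo}. It depends only on $K$ (see~\cite{Sandon}), and property 1) is proved in~\cite{CFP,CN}.

At a point of $K$, the Hessian of $S$ has nullity one if $\beta_K\in\pi\Z$ and is nondegenerate otherwise. Near a point of the first kind, $\partial^2_\tau S$ is nondegenerate and its Schur complement equals $dp/d\alpha=\tan\beta_K$. By continuation along the isotopy, the Hessian has index $j-\lfloor\beta_K/\pi\rfloor$ everywhere on $K$.

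A minimax value of degree $m$ is attained at a critical point whose index is at most $m$ and whose index plus nullity is at least $m$. This follows by approximating $S$ with Morse functions. For $m=j+1$ we obtain a point with $p=0$, $h=\ell(K)$ and $\beta_K\le0$. For $m=j$ we obtain a point with $\beta_K\ge0$. Between these points $\beta_K$ vanishes.
\end{IEEEproof}

\begin{lem}\label{lem:curve}
The closed orbits of the field~\eqref{eq:Y} in $\mathcal B\setminus\Gamma$ form a one-dimensional manifold $\mathcal K$ without boundary, and $V:\mathcal K\to(0,\infty)$ is proper. Each component of $\mathcal K$, suitably oriented, is a Legendrian isotopy with $\la(\partial_sK_s)>0$.
\end{lem}
\begin{IEEEproof}
Call a closed curve on $T_c$ a \emph{barrier} if it is transverse to $Y$ and homologous to a closed orbit. A closed orbit cannot meet a barrier: the intersection number is zero by Lemma~\ref{lem:levels}, while all crossings have the same sign. By the Poincar\'e--Bendixson theorem, every other orbit spirals towards a closed one, so it meets a barrier. Meeting a barrier is an open condition in $\mathcal B\setminus\Gamma$. Hence the union of the closed orbits is closed in $\mathcal B\setminus\Gamma$, which gives properness.

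The Lie derivative $L_Y\la=d\la(Y,\cdot)$ annihilates $Y$, so it equals $a\la+b\,dV$ for some functions $a,b$. Evaluating it on $X$ shows that $b\ne0$, since $d\la$ is nondegenerate on $\xi$. If a vector $v(t)$ is transported by the flow of $Y$, then $dV(v)$ is constant and
\begin{equation}\label{eq:var}
\tfrac{d}{dt}\la(v)=a\,\la(v)+b\,dV(v).
\end{equation}
On a disc transverse to a closed orbit, take coordinates $c=V$ and $s$, with $ds=\la$ at the center. The return map has the form $(c,s)\mapsto(c,P(c,s))$, and~\eqref{eq:var} gives $\partial P/\partial c\ne0$. So its fixed points form a smooth curve. The orbits of the other nearby points meet barriers and are not closed.

If $v(0)\ne0$ is tangent to the curve of fixed points, then $\la(v)$ is periodic. It has no zeros. Indeed, if $dV(v)=0$, it is a nonzero solution of a homogeneous linear equation. Otherwise, by~\eqref{eq:var}, it would cross zero in one direction only.
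\end{IEEEproof}

\begin{thm}\label{thm:reverse}
There is a path satisfying Assumption~\ref{ass:path} and the conditions of Theorem~\ref{thm:static} that no static controller with $u\ge0$ follows globally.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: the path.} Let an embedded arc leave a closed curve to its left and cross it only transversally, away from double points. Choose positively oriented coordinates near the arc in which the arc points upward and the strands meeting it are horizontal. Raise thin middle parts of all eastward strands, including the initial one, above the top of the arc, preserving their order. Leave the westward strands in place. This \emph{finger move} creates no direct self-tangencies. It moves the curve only to its left, that is, $\la(\partial_s\Gamma_s)\le0$.

Start with the counterclockwise unit circle. Let the arc $\sigma$ run along the $x$-axis from $(-1,0)$ to $(4,0)$, turn left along a rounded corner, and then wind counterclockwise around the origin. Its polar radius is $4$ up to the angle $3\pi/2$, decreases to $3$ at the angle $2\pi$, and then increases to $5$ at the angle $5\pi/2$. On this last stretch $\sigma$ crosses itself transversally at a point $Q$. Cut $\sigma$ shortly before the angle $2\pi$ into two embedded arcs. Make a finger move along the first arc, and then one from the tip of this finger along the second. Call the result $\gamma$.

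The two moves give a Legendrian isotopy from $\La_1$ to $\Gamma$, so the conditions of Theorem~\ref{thm:static} hold. One strand of $\gamma$ runs beside $\sigma$ in the same direction. At $Q$ the second arc crosses the earlier part of this strand from left to right. That part is thus westward in the chart of the second move, and stays in place. Between its two passes near $Q$, the strand forms a simple counterclockwise loop around the closed unit disc. The loop has one corner, where it turns left.

\emph{Step 2: a comparison circle.} Suppose that a static controller with $u\ge0$ follows $\gamma$ globally, and take $V$ and $Y$ as above. Increase $u$ slightly away from $\Gamma$, keeping $XV<0$, and divide by $u$. We may then assume $X=F+\omega A$.

For small $\ve>0$, an orbit of $X+\ve A$ starting on $\Gamma$ just before the loop also traces a simple loop with a left corner. Round the corner by a small circular arc and smooth the two junctions. This gives a smooth simple curve $O$ around the unit disc whose curvature exceeds the value of $\omega$ at each point of its lift. Apply a diffeomorphism of the plane that fixes the unit disc and maps $O$ to the circle of radius $2$, and normalize the speed again. By~\eqref{eq:curv} the curvature inequality is preserved, so
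\begin{equation}\label{eq:sub}
\omega<1/2\quad\text{on }\La_2 .
\end{equation}
The path is still obtained from the unit circle by moving to the left. Hence $\ell(\Gamma)\le\ell(\La_1)=1$.

By~\eqref{eq:hodo}, $X$ has components $(\dot\alpha,\dot p)=(\omega,1-h\omega)$. Its angle therefore has a continuous branch satisfying
\begin{equation}\label{eq:range}
-\arctan h<\beta_X<\pi-\arctan h .
\end{equation}
The tangent angle of a lifted regular curve cannot reach the ends of this interval. Continuing from $\La_1$, we obtain $\beta_\Gamma=\beta_X$ on $\Gamma$.

\emph{Step 3: closed orbits near $\Gamma$.} Orient all closed orbits of $Y$ like $\Gamma$. Let $U$ be a thin standard neighborhood of $\Gamma$, and let $K\in\mathcal K$ have $V(K)$ sufficiently small. By Lemma~\ref{lem:torus} and (F4), the image of $K$ in the chart is Legendrian isotopic to the image of $\Gamma$. Since the scalings $(p,h)\mapsto(tp,th)$ preserve $\xi$, the isotopy can be confined to $U$. Along it, $\ell$ is continuous and takes values in $h(U\cap\{p=0\})$, where $p,h$ are again the global coordinates. As $U$ shrinks, this set shrinks to the compact set $h(\Gamma\cap\{p=0\})$. The latter consists of critical values of $h|_\Gamma$, so by Sard's theorem it contains no interval. Consequently,
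\begin{equation}\label{eq:limit}
\ell(K)\to\ell(\Gamma)\quad\text{as }V(K)\to0 .
\end{equation}

Continue the angle from $X$ to the tangent vector along this isotopy, starting from the value $0$ on $\Gamma$. In the chart of $U$ the angle of $X$ is small, and by Lemma~\ref{lem:minimax} the tangent angle of $K$ vanishes somewhere. At that point the angle from $X$ to the tangent lies in $(-\pi,\pi)$, a property independent of the chart. Since $X$ and $Y$ are never parallel, $\beta_K-\beta_X$ takes all its values in $(0,\pi)$ or all in $(-\pi,0)$. By Lemma~\ref{lem:levels}, both $Y$ and $-Y$ occur as tangent fields of the oriented orbits, so both cases occur. We may therefore choose $K\in\mathcal K$ with
\begin{equation}\label{eq:K}
\ell(K)<2,\qquad 0<\beta_K-\beta_X<\pi .
\end{equation}

\emph{Step 4: continuation.} Move $K$ along its component of $\mathcal K$. The second condition in~\eqref{eq:K} persists. At the point given by Lemma~\ref{lem:minimax}, where $p=0$ and $h=\ell(K)$, inequality~\eqref{eq:range} yields
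\[
-\arctan h<\beta_X<\beta_K\le0 .
\]
Hence $h>0$ and $1-h\omega<0$ there. By~\eqref{eq:sub}, $h\ne2$. Thus $0<\ell<2$ on the whole component. Each of its orbits then meets the compact set $\{|\bar r|\le2\}$, so $V$ is bounded on the component.

By Lemmas~\ref{lem:minimax} and~\ref{lem:curve}, $\ell$ is strictly monotone along the component, which is therefore a line and not a circle. By properness, $V\to0$ at both of its ends. Then~\eqref{eq:limit} gives the same limit of $\ell$ at both ends, contradicting strict monotonicity.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

For a path with $n$ transverse double points, $J^+$ is easily computed. Smooth each double point according to the orientation. Viro's formula~\cite{Viro} states that
\[
J^+(\gamma)=1+n-\sum\nolimits_Gw_G^2\,\chi(G).
\]
Here $G$ runs over the regions cut out by the smoothed curve, $w_G$ is the winding number around $G$, and $\chi$ is the Euler characteristic.

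\subsection{Ovals and chains of lobes}

The ellipse and the Cassini oval used in~\cite{KPC} have GVFs with one and three critical points, respectively. The controller~\eqref{eq:jordan} follows either curve at constant speed from every state. The figure eight has index $0$ and cannot be followed globally at any order. A chain of three lobes, in contrast, is obtained by pushing two opposite sides of a circle through each other. No direct self-tangency occurs, so it admits a global static controller.

\subsection{A circuit with two curls}

On a straight stretch of a simple counterclockwise circuit, insert a left turn through $270^\circ$, a straight run across the incoming track, and a right turn through $270^\circ$. Then cross the straight run and rejoin the circuit. The path has index $1$ and two double points, which bound an inner and an outer curl. The heading on the inserted piece varies by less than $2\pi$. Its lift thus lies in a ball, where its diagram consists of two kinks, so $\Gamma$ is unknotted. However,
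\[
J^+=1+2-(2^2+(-1)^2)=-2 .
\]
Every static controller following this path therefore fails for some heading at every position, whereas the first-order controller~\eqref{eq:omega},~\eqref{eq:z} follows it globally.

\section{Discussion}\label{sec:discuss}

\subsection{Comparison with known obstructions and algorithms}

The classical global obstructions come from the topology of the domain of attraction~\cite{Wilson67,YaoTop}. They cannot exclude the circuit with two curls, since a diffeomorphism of $M$ takes its lift to $\La_1$. Conditions of Brockett type~\cite{Brockett,Kvalheim} cannot exclude it either, since they are local and the path is locally stabilizable. The obstruction in Theorem~\ref{thm:static} rests on Bennequin's inequality. Contact topology was applied to gradient flows tangent to plane fields by Etnyre and Ghrist~\cite{EG}, and Pia~\cite{Pia} studied which Morse--Smale fields are tangent to some contact structure. Here both the plane field and the attracting orbit are prescribed.

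On the constructive side, part 1) of Theorem~\ref{thm:speed} removes the convexity assumed in~\cite{EM11}. It combines the circle law of~\cite{EM08} with the idea of warping a circle by a diffeomorphism, used for guiding fields in~\cite{Lawrence}. The extra state in part 2) resembles the virtual coordinate of~\cite{YaoSF}. That coordinate grows without bound, whereas ours is periodic on the target orbit. The proof of Theorem~\ref{thm:reverse} adapts the method of lower and upper solutions. It replaces the usual ordering of graphs by generating functions, which Traynor~\cite{Traynor} used to show that $\La_0$ and $\La_1$ cannot be interchanged.

\subsection{Limitations and further questions}

We have not classified the self-intersecting paths that can be followed globally with neither memory nor reversing. For them, the condition of Theorem~\ref{thm:static} is necessary but not sufficient. The constant-speed controllers need not respect a prescribed bound on the turn rate. Discontinuous, hybrid and time-varying controllers lie outside Definition~\ref{def:follow}. Finally, the conjecture in~\cite{KPC} concerns one particular controller and is not decided here.

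\section{Conclusions}

For closed paths satisfying Assumption~\ref{ass:path} and locally Lipschitz time-invariant controllers, the rotation index decides whether a unicycle can follow the path globally. When it can, one real state suffices, even at constant speed. If the robot may vary its speed and reverse, this state can be discarded exactly when the lift is unknotted and $J^+=0$. Simple closed paths require neither memory nor a change of speed.

\begin{thebibliography}{99}
\bibitem{Samson} C.~Samson, ``Control of chained systems: Application to path following and time-varying point-stabilization of mobile robots,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{KPC} Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, pp.~1372--1385, 2018.
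\bibitem{YaoTop} W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``Topological analysis of vector-field guided path following on manifolds,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{YaoSF} W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, 2021.
\bibitem{EM08} M.~I. El-Hawwary and M.~Maggiore, ``Global path following for the unicycle and other results,'' in \emph{Proc. American Control Conf.}, 2008.
\bibitem{EM11} M.~I. El-Hawwary and M.~Maggiore, ``Case studies on passivity-based stabilization of closed sets,'' \emph{Int. J. Control}, vol.~84, pp.~336--350, 2011.
\bibitem{Arnold} V.~I. Arnold, \emph{Topological Invariants of Plane Curves and Caustics}. AMS, 1994.
\bibitem{Geiges} H.~Geiges, \emph{An Introduction to Contact Topology}. Cambridge Univ. Press, 2008.
\bibitem{DG} F.~Ding and H.~Geiges, ``Legendrian knots and links classified by classical invariants,'' \emph{Commun. Contemp. Math.}, vol.~9, pp.~135--162, 2007.
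\bibitem{Bennequin} D.~Bennequin, ``Entrelacements et \'equations de Pfaff,'' \emph{Ast\'erisque}, vol.~107--108, pp.~87--161, 1983.
\bibitem{Waldhausen} F.~Waldhausen, ``On irreducible 3-manifolds which are sufficiently large,'' \emph{Ann. of Math.}, vol.~87, 1968.
\bibitem{Wilson69} F.~W. Wilson, ``Smoothing derivatives of functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol.~139, 1969.
\bibitem{TeelPraly} A.~R. Teel and L.~Praly, ``A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~5, 2000.
\bibitem{Kneser} H.~Kneser, ``Regul\"are Kurvenscharen auf den Ringfl\"achen,'' \emph{Math. Ann.}, vol.~91, 1924.
\bibitem{HH} G.~Hector and U.~Hirsch, \emph{Introduction to the Geometry of Foliations, Part A}. Vieweg, 1981.
\bibitem{Wilson67} F.~W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, 1967.
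\bibitem{Chekanov} Yu.~V. Chekanov, ``Critical points of quasi-functions and generating families of Legendrian manifolds,'' \emph{Funct. Anal. Appl.}, vol.~30, 1996.
\bibitem{Viterbo} C.~Viterbo, ``Symplectic topology as the geometry of generating functions,'' \emph{Math. Ann.}, vol.~292, 1992.
\bibitem{Sandon} S.~Sandon, ``Contact homology, capacity and non-squeezing in $\R^{2n}\times S^1$ via generating functions,'' \emph{Ann. Inst. Fourier}, vol.~61, 2011.
\bibitem{CFP} V.~Colin, E.~Ferrand, and P.~Pushkar, ``Positive isotopies of Legendrian submanifolds and applications,'' \emph{Int. Math. Res. Not.}, 2017.
\bibitem{CN} V.~Chernov and S.~Nemirovski, ``Legendrian links, causality, and the Low conjecture,'' \emph{Geom. Funct. Anal.}, vol.~19, 2010.
\bibitem{Viro} O.~Viro, ``Generic immersions of the circle to surfaces and the complex topology of real algebraic curves,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~173, 1996.
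\bibitem{Brockett} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Kvalheim} M.~D. Kvalheim, ``Obstructions to asymptotic stabilization,'' arXiv:2205.07840, 2022.
\bibitem{EG} J.~Etnyre and R.~Ghrist, ``Gradient flows within plane fields,'' \emph{Comment. Math. Helv.}, vol.~74, 1999.
\bibitem{Pia} N.~Pia, ``On the dynamics of some vector fields tangent to non-integrable plane fields,'' arXiv:1905.11839, 2019.
\bibitem{Lawrence} D.~A. Lawrence, E.~W. Frew, and W.~J. Pisano, ``Lyapunov vector fields for autonomous unmanned aircraft flight control,'' \emph{J. Guid. Control Dyn.}, vol.~31, 2008.
\bibitem{Traynor} L.~Traynor, ``Legendrian circular helix links,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~122, pp.~301--314, 1997.
\end{thebibliography}

\end{document}
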